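# Confidence bands for order restricted cumulative incidence functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the cumulative incidence functions (CIFs) of $k$ competing risks are linearly ordered, they may be estimated by isotonic regression at each time point. El Barmi and Mukerjee [7] showed that, at a fixed time where several CIFs agree, this makes the limiting absolute error stochastically smaller. They conjectured a similar gain for confidence bands. We prove the conjecture for CIFs that either coincide or stay apart on the interval of interest: without censoring, the sup norm of the limiting error is stochastically reduced for every cause and every $k$. For bands of arbitrary shape, with or without censoring, we obtain the gain at all confidence levels for the first and last of a group of equal CIFs, and at all levels of at least 63.2% for the others. An example shows that the inequality is reversed when two CIFs touch at a single point.

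*AMS subject classifications:* primary 62G15; secondary 60E15, 62G30.

*Keywords and phrases:* competing risks, confidence bands, isotonic regression, polarization, stochastic dominance.

## 1. Introduction

Consider a subject that can fail from any one of $k\ge2$ causes. Let $T$ be the failure time, with continuous distribution function $F$ and survival function $S=1-F$, and let $\delta$ be the cause. The cumulative incidence function (CIF) of cause $j$ is $F_j(t)=P[T\le t,\ \delta=j]$. We assume throughout that

$$F_1\le F_2\le\cdots\le F_k. \tag{1.1}$$

A natural estimator under (1.1) is the isotonic regression of the empirical CIFs, computed separately at each $t$. El Barmi et al. [6] studied it for $k=2$, and El Barmi and Mukerjee [7] for general $k$. Let $Z_i$ and $Z_i^*$ be the limiting error processes of the unrestricted and restricted estimators of $F_i$. Theorem 4.1 of [7] states that

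$$P[|Z_i^*(t)|\le u]>P[|Z_i(t)|\le u]\quad\text{for all }u>0 \tag{1.2}$$

at any fixed $t$ where $F_i(t)$ is positive and equal to another CIF. Confidence intervals therefore gain coverage when centered at the restricted estimator. The corresponding statement for confidence bands is conjectured in Sections 5 and 9 of [7]. El Barmi et al. [5] later raised the same possibility for several populations, again with a pointwise theorem. We know of no proof, even for $k=2$.

Inequality (1.2) descends from the work of Lee [12] and Kelly [10] on ordered normal means, which Hwang and Peddada [9] extended to other orderings. These results concern one real parameter at a time. A different line of work uses the fact that isotonic regression cannot increase the largest error over all coordinates; see Robertson et al. [16], Chernozhukov et al. [4] and Westling et al. [19]. Here that bounds the restricted error for $F_i$ by the worst of the unrestricted errors over the causes. It does not compare the two bands for $F_i$ itself.

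We prove a version of (1.2) that is uniform in $t$. Section 2 defines the estimators and gives their weak limits. Section 3 develops the Gaussian inequalities that we need. In Section 4 we state and prove the main theorem, and in Section 5 we apply it to coverage probabilities. Section 6 treats censored data. Section 7 shows that our separation assumption cannot be omitted, and Section 8 records what remains open.

## 2. Estimators and weak convergence

Until Section 6 the data are $n$ independent uncensored copies of $(T,\delta)$, and $\hat F_j$ is the empirical version of $F_j$. For a vector $\mathbf x$, let $Av[\mathbf x;r,s]$ be the mean of $x_r,\dots,x_s$. The restricted estimator of [7] is

$$\hat F_i^*=\max_{r\le i}\min_{s\ge i}Av[\hat{\mathbf F};r,s]. \tag{2.1}$$

Put $Z_{jn}=\sqrt n[\hat F_j-F_j]$ and $Z_{jn}^*=\sqrt n[\hat F_j^*-F_j]$. We work on $J=[0,b]$, where $b=\infty$ is allowed. In the sup norm, $\mathbf Z_n$ converges weakly to a continuous centered Gaussian process $\mathbf Z$ with

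$$Cov(Z_j(s),Z_{j'}(t))=\delta_{jj'}F_j(s\wedge t)-F_j(s)F_{j'}(t). \tag{2.2}$$

Fix $i$ with $F_i(b)>0$, and let $\mathcal S_i=\{j:F_j=F_i\text{ on }J\}=\{i_*,\dots,i^*\}$. Our separation assumption is

$$F_j(t)\ne F_i(t)\quad\text{whenever } j\notin\mathcal S_i,\ t\in J\text{ and }F_i(t)>0. \tag{2.3}$$

Assumption (3.5) of [7] implies (2.3) when $b$ is smaller than the right endpoints of the supports of the CIFs. The next result is essentially Theorem 3.2 of [7]. We include a proof because the hypotheses differ slightly.

**Theorem 2.1.** *Under (1.1) and (2.3), $Z_{in}^*$ converges weakly, in the sup norm on $J$, to*

$$Z_i^*=\max_{i_*\le r\le i}\ \min_{i\le s\le i^*}Av[\mathbf Z;r,s]. \tag{2.4}$$

*Proof.* By almost sure representation we may assume that $\mathbf Z_n\to\mathbf Z$ uniformly. It suffices to show that $Z_{in}^*(t_n)\to Z_i^*(t)$ whenever $t_n\to t$.

Let $\mathcal S_{it}=\{j:F_j(t)=F_i(t)\}$. For large $n$, the values $\hat F_j(t_n)$ with $j\in\mathcal S_{it}$ lie above all those to the left of this set and below all those to its right. Hence $r$ and $s$ in (2.1) may be confined to $\mathcal S_{it}$. If $F_i(t)>0$, then $\mathcal S_{it}=\mathcal S_i$ and the claim follows. If $F_i(t)=0$, then $Z_j(t)=0$ for $j\in\mathcal S_{it}$. The max-min map fixes ordered vectors and is 1-Lipschitz in the maximum norm, so
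$$|Z_{in}^*(t_n)|\le\max_{j\in\mathcal S_{it}}|Z_{jn}(t_n)|\to0=Z_i^*(t).\qquad\square$$

## 3. Some Gaussian inequalities

Inequalities, maxima, absolute values and positive parts of vectors or functions are taken coordinatewise. Thus $[|Y|\le c]$ is the event that $|Y_t|\le c_t$ for every $t$. Let $G(a)=2\Phi(a)-1$, where $\Phi$ is the standard normal distribution function.

We use the following known results. In them $Y$ and $Y'$ are centered Gaussian vectors, and $C$ and $C'$ are closed, convex and symmetric about the origin.

* **Prékopa [15], Anderson [1].** The function $h\mapsto P[Y+h\in C]$ is log-concave and is largest at $0$. Consequently, adding a positive semidefinite matrix to the covariance of $Y$ cannot increase $P[Y\in C]$.
* **Slepian [18].** If $Y$ and $Y'$ have the same variances and $Cov(Y_s,Y_t)\ge Cov(Y_s',Y_t')$ for all $s,t$, then $P[Y\le c]\ge P[Y'\le c]$ for every vector $c$.
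* **Royen [17].** $P[Y\in C\cap C']\ge P[Y\in C]\,P[Y\in C']$.
* **Latała and Oleszkiewicz [11].** If $P[Y\in C]=G(a)$, then $P[Y\in\lambda C]\ge G(\lambda a)$ for $\lambda\ge1$. This holds in any separable Banach space.

Call a Borel function on $R$ *admissible* if it is even or odd, and is nonnegative on $[0,\infty)$. Products of admissible functions are admissible. Call a centered Gaussian vector $Y$ *sign-positive* if $E\prod_t g_t(Y_t)\ge0$ for all bounded admissible $g_t$. A process is sign-positive if all its finite-dimensional vectors are. This is the property asserted by Griffiths' first inequality, and our proofs of it use the classical series expansion; see Ginibre [8].

Brownian motion and the Brownian bridge are sign-positive. At distinct times with positive variance, their densities have the form $\prod_t q_t(y_t)\prod_t\exp(\beta_ty_ty_{t+1})$, with $q_t$ positive and even and $\beta_t>0$. Expanding the exponentials writes the expectation as an absolutely convergent sum of products of integrals of admissible functions, each of which is nonnegative. Repeated coordinates and identically zero coordinates do not affect the property. It therefore also holds after scaling and after a deterministic nondecreasing time change.

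The first lemma is a polarization inequality. For Brownian motion such inequalities are well known; see Betsakos [2] and Burchard and Schmuckenschläger [3].

**Lemma 3.1.** *Let $Y$ be sign-positive. Suppose that Borel sets $E_t,E_t'\subset R$ satisfy, for every $y\ge0$,*

*(i) $y\in E_t'$ if at least one of $y,-y$ belongs to $E_t$;*

*(ii) $-y\in E_t'$ if both belong to $E_t$.*

*Then $P[Y_t\in E_t\text{ for all }t]\le P[Y_t\in E_t'\text{ for all }t]$.*

*Proof.* Let $a_t$ and $b_t$ be the even and odd parts of $1_{E_t}$, and put $b_t'(y)=\mathrm{sgn}(y)|b_t(y)|$. The functions $a_t$, $g_t=(b_t'+b_t)/2$ and $g_t'=(b_t'-b_t)/2$ are admissible. Moreover,
$$1_{E_t}=a_t+g_t-g_t',\qquad 0\le a_t+g_t+g_t'\le1_{E_t'}.$$
Expand $E\prod_t(a_t+g_t\pm g_t')(Y_t)$. The two expansions have the same terms up to sign, and with the plus sign every term is nonnegative. $\square$

The induction in the next lemma removes one constraint at a time, as in Lee [12] and Kelly [10]. Inequality (3.1) is what allows each step to be taken at all time points simultaneously.

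**Lemma 3.2.** *If $Y$ is sign-positive, then for all vectors $h$ and $c$,*

$$P[|Y+h|\le c]\le\min\big\{P[\,|Y+|h||\le c\,],\ P[\,|Y+h^+|\le c\,]\big\}. \tag{3.1}$$

*If $V_1,\dots,V_m$ are sign-positive and each $V_j$ is independent of $(V_{j'}-V_j)_{j'>j}$, then*

$$P[\,|\max_jV_j|\le c\,]\ge P[\,|V_m|\le c\,]. \tag{3.2}$$

*Proof.* The function $\psi(h)=P[|Y+h|\le c]$ is even. Lemma 3.1, with $E_t=\{y:|y+h_t|\le c_t\}$ and $E_t'=\{y:|y-|h_t||\le c_t\}$, gives $\psi(h)\le\psi(-|h|)=\psi(|h|)$. Since $h^+=(h+|h|)/2$, log-concavity gives $\psi(h^+)\ge\psi(h)$.

For (3.2), let $M_j=\max_{j'\ge j}V_{j'}$. Then $M_j=V_j+(M_{j+1}-V_j)^+$, and $M_{j+1}-V_j$ is independent of $V_j$. Conditioning on this difference and using (3.1), we get $P[|M_j|\le c]\ge P[|M_{j+1}|\le c]$. $\square$

The last lemma is needed only when exactly four CIFs coincide.

**Lemma 3.3.** *Let $X,X'$ be independent copies of a sign-positive vector. Put $X_\varphi=X\cos\varphi+X'\sin\varphi$ and $\vartheta=\arccos(1/\sqrt3)$. Then, for every vector $c\ge0$,*
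$$P[X_0\le c,\ X_\vartheta\le\sqrt3\,c,\ X_{-\vartheta}\le\sqrt3\,c]\ge P[|X_0|\le c].$$

*Proof.* The vectors $(X_0+X_\vartheta)/2$ and $(X_0-X_\vartheta)/2$ are independent, so (3.1) gives
$$P[|X_0|\le c]\le P[\,|\max(X_0,X_\vartheta)|\le c\,].$$

Fix a coordinate $t$. Let $e_\varphi=(\cos\varphi,\sin\varphi)$ and $H_\varphi=\{x\in R^2:\langle x,e_\varphi\rangle>c_t\}$, and define
$$N_t=H_0\cup H_\vartheta\cup(H_\pi\cap H_{\pi+\vartheta}),\qquad N_t'=H_0\cup H_\vartheta\cup(H_{-\vartheta}\cap H_{-2\vartheta}).$$
The event $[|\max(X_0,X_\vartheta)|\le c]$ says that $(X_t,X_t')\notin N_t$ for all $t$. We show that replacing each $N_t$ by $N_t'$ does not reduce its probability.

Let $\sigma$ be the reflection that reverses $e=e_{-\vartheta/2}$, so that $\sigma e_\varphi=e_{\pi-\vartheta-\varphi}$. If $Q$ is one of the three sets whose union is $N_t'$, then $Q$ or $\sigma Q$ is contained in $N_t$. Take $x$ with $\langle x,e\rangle\ge0$.

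* If $x\in N_t'$, then at least one of $x,\sigma x$ is in $N_t$.
* If $\sigma x\in N_t'$, then both are in $N_t$. Indeed, the angles $0,\vartheta,-\vartheta,-2\vartheta$ are within $3\vartheta/2<\pi/2$ of $-\vartheta/2$, so $\sigma x\in Q$ implies $x\in Q$. Both points then lie in $Q\cap\sigma Q$.

These are the contrapositives of (ii) and (i) for the complements of $N_t$ and $N_t'$. So Lemma 3.1 applies to $Y=-X_{-\vartheta/2}$, conditionally on the orthogonal component, and justifies the replacement.

On the resulting event $X_0\le c$ and $X_\vartheta\le c$. At each coordinate, either $X_{-\vartheta}\le c$ or $X_{-2\vartheta}\le c$. In the second case $X_{-\vartheta}=(X_0+X_{-2\vartheta})/(2\cos\vartheta)\le\sqrt3\,c$. $\square$

## 4. A uniform stochastic dominance result

A *width* is a function $u:J\to(0,\infty]$ that is bounded away from $0$ and finite at some $t_0$ with $F_i(t_0)>0$. Infinite values allow for bands over a subset of $J$. Define
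$$p=P[\,|Z_i(t)|\le u(t)\text{ for all }t\in J\,],\qquad p^*=P[\,|Z_i^*(t)|\le u(t)\text{ for all }t\in J\,].$$
If $\mathcal S_i=\{i\}$, then $Z_i^*=Z_i$ and $p^*=p$. Otherwise we have the following theorem.

**Theorem 4.1.** *Assume (1.1) and (2.3), suppose that $\mathcal S_i$ has at least two elements, and let $u$ be a width.*

*(a) If $i=i_*$ or $i=i^*$, then $p^*>p$.*

*(b) If $i_*<i<i^*$ and $p=G(a)\ge0.632$, then $p^*\ge G(\sqrt2\,a)^2>p$.*

*(c) Whatever the position of $i$ in $\mathcal S_i$,*
$$P\Big[\sup_{t\in J}|Z_i^*(t)|\le u\Big]>P\Big[\sup_{t\in J}|Z_i(t)|\le u\Big]\quad\text{for every constant }u>0.$$

### 4.1. Preliminaries

Relabel $\mathcal S_i$ as $\{1,\dots,l\}$. Put $Y_m=Av[\mathbf Z;1,m]$, $A=Y_l$ and $p_m=P[|Y_m|\le u]$, so that $p_1=p$. Parts (a) and (b) use only path continuity and the following two properties.

**(P1)** For $j,j'\le l$, $Cov(Z_j(s),Z_{j'}(t))=\delta_{jj'}\tau(s\wedge t)-K(s,t)$. Here $K$ is a positive semidefinite kernel, and $\tau$ is continuous and nondecreasing, with $\tau(0)=0<\tau(t_0)$.

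**(P2)** Each $Y_m$ is sign-positive.

By (2.2), (P1) holds with $\tau=F_i$ and $K(s,t)=F_i(s)F_i(t)$. Property (P2) holds because $mY_m$ is a Brownian bridge evaluated at $mF_i$.

A *contrast* is a process $\sum_{j\le l}\alpha_jZ_j$ with $\sum\alpha_j=0$. By (P1), its covariance with any $\sum_{j\le l}\alpha_j'Z_j$ is $\langle\alpha,\alpha'\rangle\tau(s\wedge t)$. Thus contrasts are time-changed Brownian motions, are sign-positive, and are jointly independent of $A$. Also, the contrasts $D_m=Y_m-Y_{m+1}$ are mutually independent, and $Y_m$ is independent of $(D_1,\dots,D_{m-1})$.

The map $(Z_1,\dots,Z_l)\mapsto(-Z_l,\dots,-Z_1)$ preserves the law and commutes with isotonic regression. We may therefore assume that $i\le l-i+1$.

Since $C(J)$ is separable, the set $\{z\in C(J):|z|\le u\}$ is determined by countably many $t$. An inequality between band probabilities that holds on every finite set of times thus holds on $J$.

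### 4.2. Proof of (a)

Here $i=1$ and $Z_1^*=\min_{s\le l}Y_s$. Let $h=\max_{s<l}(A-Y_s)$, which is independent of $A$. Then $-Z_1^*=-A+h^+$. With $\psi(g)=P[|g-A|\le u]$, Lemma 3.2 gives $\psi(h^+)\ge\psi(h)$ and
$$p^*=E\psi(h^+)\ge E\psi(h)=P[\,|\max_{s<l}(-Y_s)|\le u\,]\ge p.$$
The last step is (3.2) with $V_j=-Y_{l-j}$.

To see that the first inequality is strict, let $\epsilon=\inf u/2$ and $M>0$. The independent events
$$\Big[\sum_{m\le l-2}|D_m|\le\epsilon/2\Big]\quad\text{and}\quad[D_{l-1}\ge-\epsilon/2,\ D_{l-1}(t_0)\ge M+\epsilon]$$
have positive probability, by the support theorem for Brownian motion. On their intersection $h\le\epsilon$ and $h(t_0)\le-M$. There
$$\psi(h^+)\ge P[|A|\le\epsilon]>0,\qquad\psi(h)\le P[|A(t_0)|\ge M-u(t_0)],$$
so $\psi(h^+)>\psi(h)$ if $M$ is large enough. $\square$

### 4.3. A product bound for the interior causes

**Lemma 4.2.** *Let $2\le i\le i'=l-i+1$. Then $p^*\ge p_i\,p_{i'}^2$. If $l=3$ or $l=4$, then also $p^*\ge p_2^2$.*

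*Proof.* We work on a finite set of times at which $u$ is finite. Define the contrasts
$$\xi_r=Av[\mathbf Z;r,l]-A,\quad1\le r\le i,\qquad\eta_s=A-Y_s,\quad i\le s\le l.$$
Let $\bar\xi=\max_r\xi_r$ and $\bar\eta=\max_s\eta_s$. Both are nonnegative, since $\xi_1=\eta_l=0$. Taking $r=1$, respectively $s=l$, in (2.4) gives

$$A-\bar\eta\le Z_i^*\le A+\bar\xi. \tag{4.1}$$

By (P1),
$$Cov(\xi_r(t),\eta_s(t'))=\frac{(r-1)(l-s)}{ls(l-r+1)}\,\tau(t\wedge t')\ge0.$$
The sequences $\xi_1,\dots,\xi_i$ and $\eta_l,\dots,\eta_i$ each have independent increments. Slepian's inequality, followed by (3.2), therefore gives, for all vectors $c,c'$,
$$P[\bar\xi\le c,\ \bar\eta\le c']\ge P[\bar\xi\le c]\,P[\bar\eta\le c']\ge P[|\xi_i|\le c]\,P[|\eta_i|\le c'].$$

Let $\tilde\xi$ and $\tilde\eta$ be copies of $\xi_i$ and $\eta_i$ such that $A,\tilde\xi,\tilde\eta$ are independent. Using (4.1) and conditioning on $A$, we obtain
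$$p^*\ge P[\,|\tilde\xi|\le u-A,\ |\tilde\eta|\le u+A\,].$$
Now condition on $(\tilde\xi,\tilde\eta)$ instead, and apply Lemma 3.1 to $A$ with
$$E_t=\{y:|y+\tilde\eta_t|\le u_t,\ |y|+|\tilde\xi_t|\le u_t\},\qquad E_t'=\{y:|\tilde\xi_t|\le u_t-y,\ |\tilde\eta_t|\le u_t+y\}.$$
Condition (i) follows from the triangle inequality. For (ii), note that $\pm y\in E_t$ implies $|\tilde\eta_t|+|y|\le u_t$. Hence
$$p^*\ge P[\,|A+\tilde\eta|\le u,\ |A+\tilde\xi|\le u,\ |A-\tilde\xi|\le u\,].$$
The process $A+\tilde\eta$ has the law of $Y_i$, and each of $A\pm\tilde\xi$ has the law of $Y_{i'}$. Royen's inequality gives $p^*\ge p_ip_{i'}^2$.

Now let $l\in\{3,4\}$, so that $i=2$. We claim that

$$P[\max(\bar\xi,\bar\eta)\le c]\ge P[|\eta_2|\le c]\quad\text{for every vector }c. \tag{4.2}$$

We may assume $c\ge0$. For $l=3$, the claim is Slepian's inequality, comparing $(\xi_2,\eta_2)$ with $(-\eta_2,\eta_2)$. For $l=4$, the covariance of $(\eta_2,\eta_3,\xi_2)$ is $\tau(t\wedge t')$ times
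$$\begin{pmatrix}1/4&1/12&1/12\\1/12&1/12&1/36\\1/12&1/36&1/12\end{pmatrix}.$$
In Lemma 3.3, let $X$ have the law of $\eta_2$. Then $(X_0,X_\vartheta/\sqrt3,X_{-\vartheta}/\sqrt3)$ has the same covariance, except that $1/36$ becomes $-1/36$. Slepian's inequality and Lemma 3.3 give (4.2).

Finally, use (4.1), and apply (4.2) conditionally on $A$ with $c=u-|A|$. With Royen's inequality this gives
$$p^*\ge P[|A|+|\eta_2|\le u]=P[\,|A+\eta_2|\le u,\ |A-\eta_2|\le u\,]\ge p_2^2.\qquad\square$$

If $l\ge5$, then either $i=2$ and $i'\ge4$, or $i,i'\ge3$. In both cases $1/i+2/i'\le1$. So for every interior $i$ there are two or three integers $n_j$ such that

$$p^*\ge\prod_jp_{n_j},\qquad2\le n_j\le l,\qquad\sum_j1/n_j\le1. \tag{4.3}$$

### 4.4. Proof of (b)

The covariance of $Z_i/\sqrt m$ exceeds that of $Y_m$ by $(1-1/m)K$. The inequalities of Anderson and of Latała and Oleszkiewicz give
$$p_m\ge P[|Z_i|\le\sqrt m\,u]\ge G(\sqrt m\,a).$$
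Since $G(0.9)=0.6318\ldots$, we have $a>0.9$ and $\sqrt2\,a>1.2$.

The function $x^2\log G(x)$ increases on $[1.2,\infty)$. Indeed, $\log G\ge-(1-G)/G$, so its derivative is at least $(x/G)[xG'-2(1-G)]$. This is positive because the Mills ratio $(1-G)/G'$ is decreasing and equals $0.592\ldots$ at $1.2$. It follows that $G(\sqrt m\,a)\ge G(\sqrt2\,a)^{2/m}$ for $m\ge2$, and (4.3) yields $p^*\ge G(\sqrt2\,a)^2$.

It remains to show that $\Delta(x)=G(\sqrt2\,x)^2-G(x)$ is positive for $x\ge0.9$. We have
$$\Delta'(x)=G'(x)\big[2\sqrt2\,G(\sqrt2\,x)e^{-x^2/2}-1\big].$$
The function $G(\sqrt2\,x)e^{-x^2/2}$ is strictly log-concave and vanishes at $0$ and $\infty$. Also $\Delta(0)=\Delta(\infty)=0$ and $\Delta(0.9)=0.6350\ldots-0.6318\ldots>0$. Thus $\Delta$ first decreases, then increases, and finally decreases strictly to $0$. Once positive, it stays positive. $\square$

### 4.5. Proof of (c)

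By (a) we may assume that $i$ is interior. Then $\theta=F_i(b)\le1/l\le1/3$. Let $B_\kappa$ be the Brownian bridge on $[0,1/\kappa]$, with covariance $v\wedge v'-\kappa vv'$, and put
$$\rho(x,\kappa)=P\Big[\sup_{v\le x}|B_\kappa(v)|\le u\Big],\qquad0<x\le1/\kappa.$$
Comparing covariances shows that $Y_m$ has the law of $B_{m^2}(F_i/m)$. Hence $p_m=\rho(\theta/m,m^2)$.

The function $\rho$ is positive and strictly increasing in $\kappa$. To see the latter, let $\kappa<\kappa'\le1/x$. On $[0,x]$, $B_\kappa$ has the law of $v\mapsto B_{\kappa'}(v)+\sqrt{\kappa'-\kappa}\,\zeta v$, with $\zeta$ an independent standard normal. Given $\zeta$, the band probability is at most $\rho(x,\kappa')$ by Anderson's inequality, and it tends to $0$ as $|\zeta|\to\infty$.

With the $n_j$ of (4.3), let $x_0=0$ and $x_j=x_{j-1}+\theta/n_j$. These points lie in $[0,\theta]$. Given $B_1$ on $[0,x_{j-1}]$, the process $B_1(x_{j-1}+\cdot)$ is a fixed function plus a copy of $B_{\kappa_j}$, where
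$$\kappa_j=1/(1-x_{j-1})\le3/2<n_j^2.$$
Applying Anderson's inequality on each subinterval in turn, we get
$$p=\rho(\theta,1)\le\prod_j\rho(\theta/n_j,\kappa_j)<\prod_j\rho(\theta/n_j,n_j^2)=\prod_jp_{n_j}\le p^*.\qquad\square$$

## 5. Confidence bands

The numbers $p$ and $p^*$ are the limiting coverage probabilities of the bands $\hat F_i\pm u/\sqrt n$ and $\hat F_i^*\pm u/\sqrt n$. In view of Theorem 2.1, we need only check that $\sup_J|Z_i|/u$ and $\sup_J|Z_i^*|/u$ have no atom at $1$.

Each of these variables is $f(\mathbf Z)$ for a Lipschitz, positively homogeneous $f$ on the support of the law of $\mathbf Z$, which is a separable Banach space. A real Lipschitz function on such a space is Gâteaux differentiable almost everywhere with respect to any nondegenerate Gaussian measure (Phelps [14]). By Fubini's theorem along a countable dense set of Cameron–Martin directions, the derivative vanishes almost everywhere on $\{f=1\}$. But at a point $z$ of this set, homogeneity makes the derivative in the direction $z$ equal to $1$. Hence $P[f(\mathbf Z)=1]=0$.

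Thus, in the cases covered by Theorem 4.1, recentering a band at $\hat F_i^*$ strictly increases its asymptotic coverage. For an interior cause, part (b) quantifies the gain. A 90% band attains at least 96%, and a 95% band at least 98.8%, whatever the shape of the band and the number of risks.

## 6. Censored case

Suppose now that $T$ is subject to independent right censoring, with continuous survival function $S_C=1-F_C$. Take $b<\infty$ with $S(b)S_C(b)>0$. Let $d\Lambda_j=dF_j/S$ and $\Lambda=\sum_j\Lambda_j$.

As in Section 7 of [7], let $\hat F_j(t)=\int_0^t\hat S\,d\hat\Lambda_j$, where $\hat S$ is the left-continuous Kaplan–Meier estimator and $\hat\Lambda_j$ is the Nelson–Aalen estimator. Define $\hat F_i^*$ by (2.1). A subscript $+$ denotes summation over all $k$ causes.

### 6.1. Weak convergence

By Lin [13] and Section 7.2 of [7], $\mathbf Z_n$ converges weakly on $J$ to the process
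$$Z_j(t)=\int_0^tS\,dU_j-F_j(t)U_+(t)+\int_0^tF_j\,dU_+,$$
where the $U_j$ are independent continuous Gaussian martingales with variance functions $\int_0^td\Lambda_j/(SS_C)$. This limit is continuous, and $Z_j(t)=0$ when $F_j(t)=0$. So Theorem 2.1 holds with the same proof.

Put $W_j=\int S\,dU_j$. These are independent Brownian motions run with the clocks $\tau_j(t)=\int_0^tdF_j/S_C$. Integration by parts gives $Z_j=W_j-\int U_+\,dF_j$ and $Z_+=SU_+$. With $g=S_C/S$, therefore,

$$Z_j(t)=W_j(t)-\int_0^tgZ_+\,d\tau_j,\qquad1\le j\le k. \tag{6.1}$$

**Lemma 6.1.** *Let $\mu$ be the law of the minimum of $b$ and the censoring time, and put $d\nu=d\mu/S$. The law of $\mathbf Z$ has the following density with respect to that of $\mathbf W$:*

$$\exp\Big\{\tfrac12\Lambda(b)-\tfrac12\int_JW_+^2\,d\nu\Big\}. \tag{6.2}$$

*Proof.* We have $dg=g^2d\tau_+-dF_C/S$ and $g\,d\tau_+=d\Lambda$. Itô's formula for $gW_+^2$ gives
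$$-\int_0^tgW_+\,dW_+-\tfrac12\int_0^tg^2W_+^2\,d\tau_+=\tfrac12\Lambda(t)-\tfrac12g(t)W_+(t)^2-\tfrac12\int_0^tW_+^2\,\frac{dF_C}S.$$
The exponential of the left side is a local martingale. The right side shows that it is bounded, hence a martingale, and that it equals (6.2) at $t=b$.

By Girsanov's theorem, under the reweighted measure $(W_j+\int gW_+\,d\tau_j)_j$ has the original law of $\mathbf W$. The linear equation (6.1) has a unique solution for each driving path. Hence the reweighted law of $\mathbf W$ is the law of $\mathbf Z$. $\square$

### 6.2. Stochastic dominance

**Theorem 6.2.** *Parts (a) and (b) of Theorem 4.1, and their consequences in Section 5, hold in the censored case.*

*Proof.* We verify (P1) and (P2), again labeling $\mathcal S_i$ as $\{1,\dots,l\}$.

By Lemma 6.1, $Z_1,\dots,Z_l$ are exchangeable, and by (6.1), $Z_1-Z_2=W_1-W_2$. This gives the covariance formula in (P1), with $\tau=\tau_i$ and $K=Cov(W_1)-Cov(Z_1)$.

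For the remaining assertions we may replace $\nu$ by a finitely supported measure and renormalize the density. The general case follows by weak approximation of $\nu$, path continuity and dominated convergence.

Multiplying a centered Gaussian law by the exponential of a nonpositive quadratic form, and renormalizing, reduces its covariance in the positive semidefinite order. Hence $K$ is positive semidefinite.

For (P2), put $V=W_1+\cdots+W_m$ and $V'=V-W_+$. These are independent time-changed Brownian motions, and so are sign-positive. The law of $mY_m$ is that of $V$ under a weight proportional to
$$\prod_se^{-\nu_s(V_s-V_s')^2/2}=\prod_s\sum_{q=0}^\infty\frac{\nu_s^q}{q!}\Big(V_s^qe^{-\nu_sV_s^2/2}\Big)\Big((V_s')^qe^{-\nu_s(V_s')^2/2}\Big),$$
where the $\nu_s>0$ are the masses of $\nu$. The absolute values of the terms sum to at most $1$.

Multiply by $\prod_tg_t(V_t)$, with the $g_t$ bounded and admissible, and take expectations term by term. Each term factors into the expectation of a product of bounded admissible functions of $V$ and a similar expectation for $V'$. Both are nonnegative, so $Y_m$ is sign-positive. $\square$

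## 7. Example

Let $k=3$, let there be no censoring, and take
$$F_1(t)=t^2/4,\qquad F_2(t)=t/4,\qquad F_3(t)=t/2,\qquad t\in J=[0,1].$$
These CIFs satisfy assumption (3.5) of [7]. Condition (2.3) fails for $i=1$ only because $F_1(1)=F_2(1)$. The next result shows that the restricted band for $F_1$ then has strictly smaller asymptotic coverage than the empirical band.

**Theorem 7.1.** *Assume (1.1) and no censoring. Suppose that $F_i(t_0)=F_{i+1}(t_0)\in(0,1/2)$ for some $t_0\in J$, and that there is no other pair $(j,t)$ with $j\ne i$, $t\in J$ and $F_j(t)=F_i(t)>0$. Then, for every constant $u>0$,*
$$\limsup_{n\to\infty}P\Big[\sup_J|Z_{in}^*|\le u\Big]<P\Big[\sup_J|Z_i|\le u\Big].$$

*Proof.* The argument for Theorem 2.1, with $t_n=t$, gives convergence of the finite-dimensional distributions of $Z_{in}^*$. The limit is $Z_i(t)$ at $t\ne t_0$, and is $\min\{Z_i,(Z_i+Z_{i+1})/2\}$ at $t_0$. Letting a finite set of times increase to a dense set shows that the upper limit is at most
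$$P\Big[\sup_J|Z_i|\le u,\ Z_i(t_0)+Z_{i+1}(t_0)\ge-2u\Big].$$

Let $x=F_i(t_0)$ and $\theta=F_i(\infty)\le1/2$. By (2.2), the variable $Z_{i+1}(t_0)+xZ_i(\infty)/(1-\theta)$ is independent of the process $Z_i$ and has variance $x[1-x/(1-\theta)]>0$. Given $Z_i$, the second condition therefore fails with positive probability. Since $P[\sup_J|Z_i|\le u]>0$, the inequality is strict. $\square$

## 8. Conclusion

We have extended the pointwise dominance theorem of El Barmi and Mukerjee [7] to the whole error process. Under (2.3), their conjecture holds at every level for constant-width bands with uncensored data. It also holds at every level of at least 63.2% for bands of any shape, with or without censoring. For the first and last of a group of equal CIFs, and hence always when $k=2$, no restriction on the level is needed. Without (2.3) the conjecture can fail.

One case is not settled here: an interior cause at a level below 63.2%, when the width is not constant or the data are censored. We expect the inequality to hold there too, but the product bound (4.3) is too weak for very narrow bands of arbitrary shape.
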